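# Static Nussbaum Feedback for Fractional-Order Interconnected Systems with Unknown Control Directions: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the decentralized tracking theorem of Liang, Zheng and Ahn for output-coupled strict-feedback systems of Caputo order $0<\alpha<1$ with unknown control directions. That theorem is false for the controller it specifies, and the Nussbaum criterion behind it is also false. We prove its conclusion for the same plants with a simpler controller, in which the argument of each Nussbaum function is a static function of one local error. As in the original, each control coefficient ranges over a compact interval excluding zero, the interactions are bounded by functions of the outputs, and the disturbances, the references and the Caputo derivatives of the references are bounded. From every initial state, all closed-loop signals stay bounded and the tracking errors eventually remain below a prescribed tolerance. The control directions need not agree. The proof consists of two short lemmas and one induction.

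**Index Terms:** fractional-order system, interconnected system, unknown control directions, Nussbaum function, funnel control.

## I. Introduction

A decentralized controller acts on each part of an interconnected system using only the measurements of that part. The task is harder when the signs of the control coefficients are unknown, since each local controller must also find the direction in which to act.

For integer-order systems, the classical remedy is the oscillating gain of Nussbaum [2], whose argument is generated by an integrator. It was extended to time-varying coefficients in [3] and to several gains in [4]. Psillakis [5] showed that the usual robust form of this technique does not by itself give bounds for all time.

Funnel control [6] generates the gain statically from the error. It handles an unknown direction by passing that gain through a function that is unbounded above and below [7, Sec. 1.1.5]. A recursive design without approximators was given in [8]. Zhang and Yang [9] developed such a design for strict-feedback systems with unknown directions, and theirs is the closest precedent for our controller. Decentralized prescribed-performance control is studied in [10]. These works concern integer-order plants.

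For fractional-order plants, a recursive design must also deal with the Caputo derivatives of the virtual controls. In [11], these are replaced by the ordinary chain-rule expression, with an error that is taken to be bounded. Liang, Zheng and Ahn [1] approximate them by fuzzy systems. Their main result [1, Thm. 2] asserts boundedness and practical tracking for interconnected plants with unknown identical directions. It is deduced from a criterion for several Nussbaum gains [1, Thm. 1].

However, **both theorems of [1] are false as stated**, so no proof of either literal statement is possible. We therefore keep the plants, the assumptions and the conclusion of the main theorem, and change the controller. Our contributions are the following.

1. The conclusion of [1, Thm. 2] is proved for its entire plant class with a static decentralized feedback (Theorem 2). The initial state and the tolerance are arbitrary, and the directions may differ.

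2. The proof treats one scalar equation at a time. It needs no Lyapunov function, Laplace transform, Mittag–Leffler estimate, fuzzy approximation or comparison between Nussbaum gains. The controller structure comes from [6]–[9]. Lemmas 1 and 2 carry it over to fractional order.

3. Counterexamples to both theorems of [1] are given. We also prove a sharp growth bound that survives from [1, Thm. 1] when each gain has a monotone argument or a constant coefficient.

Section II contains the two lemmas and the problem. Section III treats a scalar loop. Sections IV and V give the controller and the main theorem. Section VI presents the counterexamples, and Section VII concludes. The main theorem does not depend on Section VI or the Appendix.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Fix $0<\alpha<1$ and $0<T\le\infty$, and write
$$\mathcal I^\beta v(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}v(s)\,ds .$$
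For continuous $x$ and locally bounded measurable $v$ on $[0,T)$, the Caputo equation $\mathcal D^\alpha x=v$ has its usual integral meaning:
$$x=x(0)+\mathcal I^\alpha v,\qquad\text{equivalently}\qquad \mathcal I^{1-\alpha}\big(x-x(0)\big)(t)=\int_0^t v. \tag{1}$$
The equivalence follows from $\mathcal I^\alpha\mathcal I^{1-\alpha}=\mathcal I^1$. Bounds on $v$ are understood almost everywhere. For $t<0$ we set $x(t)=x(0)$ and $v(t)=0$.

We use three standard facts (see [12] for background).

*Continuity.* The kernel of $\mathcal I^\alpha$ differs from its translate by $s\ge0$ by $2s^\alpha/\Gamma(1+\alpha)$ in $L^1(\mathbb R)$. Hence $|v|\le M$ implies
$$|x(t)-x(t-s)|\le \frac{2Ms^\alpha}{\Gamma(1+\alpha)}. \tag{2}$$

*Marchaud's formula.* If $x$ is $C^1$ on $[0,T)$, then $\mathcal D^\alpha x=\mathcal I^{1-\alpha}\dot x$ is continuous, and integration by parts gives
$$\mathcal D^\alpha x(t)=c_\alpha\int_0^\infty\frac{x(t)-x(t-s)}{s^{1+\alpha}}\,ds,\qquad c_\alpha=\frac{\alpha}{\Gamma(1-\alpha)}. \tag{3}$$

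*Averaging.* Solutions need not be $C^1$, so put $x_h(t)=\frac1h\int_{t-h}^t x$ and define $v_h$ likewise. Then $x_h$ is $C^1$, $x_h(0)=x(0)$, and $x_h\to x$ locally uniformly as $h\downarrow0$. Convolutions commute, so $\mathcal D^\alpha x_h=v_h$. Since $v_h$ is continuous, formula (3) for $x_h$ equals $v_h(t)$ at every $t$.

***Lemma 1:*** Let $z(0)=0$, $\mathcal D^\alpha z=v$ and $0<a<b$. If $zv\le0$ almost everywhere on the set where $a<|z|<b$, then $|z|\le a$ on $[0,T)$.

***Proof:*** By symmetry, suppose that $z(t_1)>a$, and choose $r$ with $a<r<\min\{b,z(t_1)\}$. Take $h$ so small that $z_h(t_1)>r$ and that $z$ varies by less than $\min\{r-a,b-r\}$ on each interval of length $h$ in $(-\infty,t_1]$.

Let $t$ be the first time at which $z_h=r$. By (3), $v_h(t)>0$. But $a<z<b$ on $[t-h,t]$, so $v_h(t)\le0$, a contradiction. ∎

***Lemma 2:*** Let $z(0)=0$, $|z|\le a$ and $|\mathcal D^\alpha z|\le M$ on $[0,T)$, and let $F\in C^2[-a,a]$. Then $\mathcal D^\alpha F(z)$ exists and
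$$|\mathcal D^\alpha F(z)|\le L:=M\big(\|F'\|_\infty+4a\|F''\|_\infty\big).$$

***Proof:*** The average $z_h$ satisfies the same hypotheses. With $H=M/\Gamma(1+\alpha)$, estimate (2) gives
$$|z_h(t)-z_h(t-s)|\le2\min\{Hs^\alpha,a\}.$$
Apply (3) to $F(z_h)$ and expand $F$ about $z_h(t)$ by Taylor's theorem:
$$\begin{aligned}
\big|\mathcal D^\alpha F(z_h)-F'(z_h)\mathcal D^\alpha z_h\big|
&\le 2c_\alpha\|F''\|_\infty\int_0^\infty\frac{\min\{Hs^\alpha,a\}^2}{s^{1+\alpha}}\,ds\\
&=\frac{4aM\|F''\|_\infty}{\Gamma(1-\alpha)\Gamma(1+\alpha)}.
\end{aligned}$$
Here the integral equals $2Ha/\alpha$. The last denominator is $\pi\alpha/\sin\pi\alpha\ge1$, so $|\mathcal D^\alpha F(z_h)|\le L$.

By (1), $\mathcal I^{1-\alpha}(F(z_h)-F(0))$ is $L$-Lipschitz and vanishes at $0$. The same holds for its limit $\mathcal I^{1-\alpha}(F(z)-F(0))$, which is therefore the integral of a function bounded by $L$. By (1), this is the claim. ∎

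***Remark 1:*** Lemma 1 is a version of the extremum principle for Caputo derivatives [13] that allows measurable right-hand sides. The chain rule with a Taylor remainder is also well known [14]. Lemma 2 combines it with (2) to bound the remainder uniformly in time.

### B. Problem formulation

The plant of [1] consists of the subsystems $i=1,\dots,N$ given by
$$\begin{aligned}
\mathcal D^\alpha x_{i,j}&=g_{i,j}(t)x_{i,j+1}+\phi_{i,j}(\bar x_{i,j})+f_{i,j}(t,y),\qquad 1\le j<n_i,\\
\mathcal D^\alpha x_{i,n_i}&=g_{i,n_i}(t)u_i+\phi_{i,n_i}(\bar x_{i,n_i})+d_i(t)+f_{i,n_i}(t,y),\\
y_i&=x_{i,1}.
\end{aligned}\tag{4}$$
Here $\bar x_{i,j}=(x_{i,1},\dots,x_{i,j})$, $y=(y_1,\dots,y_N)$, and $u_i$ is the input. The functions $g_{i,j}$, $\phi_{i,j}$, $f_{i,j}$ and $d_i$ are unknown. As usual for the existence of solutions, they are measurable in time and continuous in the state.

***Assumption 1:*** Each $g_{i,j}$ takes values in a compact interval $I_{i,j}$ that excludes $0$.

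***Assumption 2:*** There are constants $\beta_{i,j,q}$ and continuous functions $\psi_{i,j,q}$ with
$$|f_{i,j}(t,y)|\le\sum_{q=1}^N\beta_{i,j,q}|\psi_{i,j,q}(y_q)|.$$

***Assumption 3:*** Each disturbance $d_i$ is bounded.

***Assumption 4:*** Each reference $y_{ri}$ is continuous and available to subsystem $i$. Both $y_{ri}$ and $\mathcal D^\alpha y_{ri}$ are bounded.

***Remark 2:*** These conditions follow from Assumptions 1–4 of [1]. That paper further requires a common sign for all $g_{i,j}$, and knowledge of $\psi_{i,j,q}$ and $\mathcal D^\alpha y_{ri}$.

Given a tolerance $\epsilon>0$, we seek a decentralized feedback that keeps every signal bounded and makes $|y_i-y_{ri}|<\epsilon$ for all large $t$.

## III. Static Nussbaum Function Technique

We keep the Nussbaum function of [1], but let the error determine its argument directly:
$$\mathcal N(\delta)=e^{\delta^2}\sin\frac{\pi\delta}2,\qquad K(z)=\mathcal N\Big(\tan\frac{\pi z}{2\epsilon}\Big),\quad |z|<\epsilon. \tag{5}$$
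The function $K$ is smooth and odd, and it is unbounded above and below as $z\uparrow\epsilon$.

***Theorem 1:*** Let $z:[0,T)\to(-\epsilon,\epsilon)$ satisfy
$$\mathcal D^\alpha z=g(t)K(z)+w(t),\qquad z(0)=0, \tag{6}$$
where $g$ takes values in a compact interval $I$ that excludes $0$, and $|w|\le W$. Then there are constants $a<\epsilon$ and $C$, depending only on $\epsilon$, $I$ and $W$, such that on $[0,T)$
$$|z|\le a,\qquad |K(z)|\le C,\qquad|\mathcal D^\alpha K(z)|\le C.$$

***Proof:*** Let $\sigma$ be the sign of the elements of $I$, and let $g_0$ be their least modulus. Choose $0<a<b<\epsilon$ such that $\sigma K\le-W/g_0$ on $(a,b)$. Since $K$ is odd, (6) gives $z\,\mathcal D^\alpha z\le0$ whenever $a<|z|<b$. Lemma 1 yields $|z|\le a$. This bounds $K(z)$, and then (6) bounds $\mathcal D^\alpha z$. Lemma 2 now bounds $\mathcal D^\alpha K(z)$. ∎

***Remark 3:*** Only the properties of $K$ listed after (5) were used. For example, $\mathcal N(\delta)=\delta\cos\delta$ works equally well. The numbers $a$, $b$, $\sigma$ and $W$ occur only in the proof and are not needed by the feedback.

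## IV. Decentralized Controller Design

The errors and the Nussbaum arguments are
$$z_{i,j}=x_{i,j}-\tau_{i,j-1},\qquad \delta_{i,j}=\tan\frac{\pi z_{i,j}}{2\epsilon},\qquad 1\le j\le n_i, \tag{7}$$
where the $\tau_{i,j}$ are defined recursively.

***Step 0:*** Shift the reference so that it starts at the measured output:
$$\tau_{i,0}(t)=y_{ri}(t)+\big(y_i(0)-y_{ri}(0)\big)e^{-t}. \tag{8}$$
By (3), $|\mathcal D^\alpha e^{-t}|\le c_\alpha\int_0^\infty\min\{s,1\}s^{-1-\alpha}ds<\infty$. Assumption 4 then shows that $\tau_{i,0}$ and $\mathcal D^\alpha\tau_{i,0}$ are bounded.

***Step $j$*** ($1\le j<n_i$)***:*** Take the virtual control
$$\tau_{i,j}=x_{i,j+1}(0)+K(z_{i,j}). \tag{9}$$

***Step $n_i$:*** Apply the input
$$u_i=K(z_{i,n_i}). \tag{10}$$

Subsystem $i$ uses only its own reference, state and initial state. Since $K(0)=0$, the offsets in (8) and (9) give $z_{i,j}(0)=0$ for all $i,j$. Removing the initial errors is a familiar device in prescribed-performance control, and it makes the design valid for every initial state.

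Whenever $\mathcal D^\alpha\tau_{i,j-1}$ exists, substitution in (4) gives
$$\mathcal D^\alpha z_{i,j}=g_{i,j}K(z_{i,j})+w_{i,j}, \tag{11}$$
where
$$w_{i,j}=\phi_{i,j}+f_{i,j}-\mathcal D^\alpha\tau_{i,j-1}+
\begin{cases}g_{i,j}\big(z_{i,j+1}+x_{i,j+1}(0)\big),&j<n_i,\\ d_i,&j=n_i.\end{cases}\tag{12}$$

## V. Stability Analysis

The feedback is defined on the set $\Omega$ of pairs $(t,x)$, $t\ge0$, for which the recursion gives $|z_{i,j}|<\epsilon$ for all $i,j$. This set is relatively open and contains $(0,x(0))$. A solution is a continuous function with graph in $\Omega$ that satisfies the closed-loop equations in the sense of (1).

***Theorem 2:*** Let the plant (4) satisfy Assumptions 1–4, let $\epsilon>0$, and apply the controller (7)–(10). For every initial state a solution exists, and every maximal solution is defined on $[0,\infty)$. Along it, all the signals $x_{i,j}$, $z_{i,j}$, $\delta_{i,j}$, $\tau_{i,j}$ and $u_i$ are bounded. Moreover, for some $a<\epsilon$,
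$$|y_i(t)-y_{ri}(t)|\le a+|y_i(0)-y_{ri}(0)|e^{-t},\qquad t\ge0,\quad i=1,\dots,N. \tag{13}$$

***Proof:*** *Bounds.* Consider any solution on $[0,T)$. Every output $y_q=z_{q,1}+\tau_{q,0}$ is bounded, because $|z_{q,1}|<\epsilon$. By Assumption 2, all interactions $f_{i,j}$ are bounded. We may therefore treat each subsystem $i$ separately.

We proceed by induction on $j$. Suppose that $\tau_{i,0},\dots,\tau_{i,j-1}$ are bounded and have bounded Caputo derivatives, as Step 0 shows for $j=1$. Then $x_{i,k}=z_{i,k}+\tau_{i,k-1}$ is bounded for $k\le j$, and so is $\phi_{i,j}(\bar x_{i,j})$. If $j<n_i$, we also have $|z_{i,j+1}|<\epsilon$. Thus every term of (12) is bounded.

Theorem 1 applied to (11) gives $|z_{i,j}|\le a_{i,j}<\epsilon$ and bounds both $K(z_{i,j})$ and $\mathcal D^\alpha K(z_{i,j})$. For $j<n_i$, this is the next induction hypothesis, by (9). For $j=n_i$, it bounds $u_i$. Hence all the listed signals are bounded on $[0,T)$, and (13) holds there with $a=\max_{i,j}a_{i,j}$.

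*Existence and continuation.* This is the standard Peano argument. The closed loop has the form $x=x(0)+\mathcal I^\alpha G(\cdot,x)$, where $G$ is measurable in $t$, continuous in $x$, and bounded on compact subsets of $\Omega$.

Given a solution on $[0,t_0]$, with $t_0=0$ allowed, fix a small $r>0$. Consider its continuous extensions to $[0,t_0+h]$ that stay within $r$ of $x(t_0)$ after $t_0$. For small $h$, (2) shows that $x\mapsto x(0)+\mathcal I^\alpha G(\cdot,x)$ maps this closed convex set into an equicontinuous subset of itself. The map is continuous by dominated convergence, so Schauder's theorem extends the solution beyond $t_0$.

Now suppose that a maximal solution has $T<\infty$. The bounds above and (4) show that $\mathcal D^\alpha x$ is bounded, so $x$ has a limit at $T$ by (2). This limit lies in $\Omega$, since $|z_{i,j}|\le a<\epsilon$. The solution then extends beyond $T$, a contradiction. ∎

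***Remark 4:*** In [1], all Nussbaum gains enter one Lyapunov inequality. This is why a common sign and a comparison of their growth are needed there. Here each gain appears in its own equation (11), and all the others affect it only through a bounded term.

***Remark 5:*** Like [1, Thm. 2], Theorem 2 concerns exact measurements and unconstrained inputs. The function $K$ is steep near $\pm\epsilon$, and we make no claim about noise, sampling or saturation.

## VI. Counterexamples

This section shows why the controller had to change. We use the following consequence of (1): for every nonnegative $C^1$ function $V$,
$$\int_0^t\mathcal D^\alpha V\ge-\frac{V(0)\,t^{1-\alpha}}{\Gamma(2-\alpha)}. \tag{14}$$

### A. The adaptive fuzzy controller

Take any number of uncoupled copies of
$$\mathcal D^\alpha x_1=x_2,\qquad\mathcal D^\alpha x_2=u+1,\qquad y_r=0. \tag{15}$$
This plant satisfies all the assumptions of [1]. With indices dropped, the last design step of that paper [1, (35) and (39)] is
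$$u=\mathcal N(\delta)\eta,\qquad\eta=cz+\theta^T\varphi,\qquad\dot\delta=z\eta,\qquad\mathcal D^\alpha\theta=\Lambda\varphi z-\rho\theta. \tag{16}$$
Here $z$ is the last backstepping error, $c,\rho>0$, and $\Lambda$ is symmetric positive definite. The normalized fuzzy basis vector satisfies $|\varphi|\le1$.

***Proposition 1:*** For every such choice of parameters and every initial state, (15)–(16) has no solution on $[0,\infty)$ with both $x_2$ and $\delta$ bounded. Hence the assertion in [1, Thm. 2] that all closed-loop signals are bounded is false.

***Proof:*** From (16),
$$\dot\delta=cz^2+\rho\,\theta^T\Lambda^{-1}\theta+\theta^T\Lambda^{-1}\mathcal D^\alpha\theta. \tag{17}$$
For $V=\frac12\theta_h^T\Lambda^{-1}\theta_h$, convexity and (3) give the familiar inequality $\mathcal D^\alpha V\le\theta_h^T\Lambda^{-1}\mathcal D^\alpha\theta_h$ [15]. Apply (14) and let $h\downarrow0$, using the local $L^1$ convergence of averages. The integral over $[0,t]$ of the last term in (17) is then at least $-Ct^{1-\alpha}$.

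Suppose that $\delta$ is bounded. Integrating (17) gives $\int_0^t(z^2+|\theta|^2)=O(t^{1-\alpha})$ as $t\to\infty$. Hence $\int_0^tu^2=O(t^{1-\alpha})$, and $\int_0^tu=o(t)$ by the Cauchy–Schwarz inequality. If $x_2$ is also bounded, then (1) and (15) give
$$t+o(t)=\int_0^t(u+1)=\mathcal I^{1-\alpha}\big(x_2-x_2(0)\big)(t)=O(t^{1-\alpha}),$$
which is impossible. ∎

This is a fractional form of the classical drift of an adaptive gain under a persistent disturbance [7, Sec. 1.1.1]. The proof applies to every continuous $\mathcal N$, so a different Nussbaum function would not help.

### B. The Nussbaum criterion

The hypotheses of [1, Thm. 1] are as follows. The functions $V\ge0$ and $\delta_1,\dots,\delta_n$ are smooth on $[0,t_f)$. The coefficients $g_i(t)$ have a common sign and lie in compact intervals excluding zero. For some $\lambda,\zeta>0$, with $\mathcal N$ as in (5),
$$\mathcal D^\alpha V\le-\lambda V+\sum_{i=1}^n\big(g_i\mathcal N(\delta_i)+1\big)\dot\delta_i+\zeta. \tag{18}$$
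The claimed conclusion is that $V$ and all $\delta_i$ are bounded on $[0,t_f)$.

***Example 1*** ($\delta$ unbounded, $t_f=\infty$)***:*** Let $n=1$, $g=1$, $V=0$, $\delta(0)=0$ and $\dot\delta=\zeta/(1+e^{\delta^2})$. Then $|(\mathcal N(\delta)+1)\dot\delta|\le\zeta$, so (18) holds. But $\zeta t=\int_0^{\delta(t)}(1+e^{s^2})\,ds$, so $\delta(t)=\sqrt{\log t}+O(1)$ as $t\to\infty$. Compare [5] for integer order.

***Example 2*** ($V$ unbounded, $t_f=1$)***:*** Let $n=1$, $g=1$ and
$$\delta=1-(1-t)^{1-\alpha},\qquad V=-\kappa\log(1-t),\qquad\kappa=\frac{1-\alpha}{\Gamma(\alpha)+\lambda/\alpha}.$$
Then $V\le\kappa(1-t)^{-\alpha}/\alpha$ and
$$\mathcal D^\alpha V\le\frac\kappa{\Gamma(1-\alpha)}\int_0^\infty\frac{s^{-\alpha}\,ds}{1-t+s}=\kappa\Gamma(\alpha)(1-t)^{-\alpha}.$$
Thus $\mathcal D^\alpha V+\lambda V\le\dot\delta$. Since $\mathcal N(\delta)\dot\delta\ge0$, inequality (18) holds.

***Example 3*** (one argument arbitrary, any $t_f$)***:*** Let $n=4$, $V=0$ and $g_4=1$, and let $\delta_4$ be any smooth function. Choose $\omega$ with $\frac34\dot\omega=-(\mathcal N(\delta_4)+1)\dot\delta_4$. For $k=1,2,3$ put
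$$\omega_k=\omega+\frac{2\pi k}3,\qquad\delta_k=1+\frac{\sin\omega_k}2,\qquad g_k=\frac{2+\cos\omega_k}{\mathcal N(\delta_k)}.$$
These $g_k$ lie in a compact subinterval of $(0,\infty)$. The first three terms of the sum in (18) add up to
$$\frac{\dot\omega}2\sum_{k=1}^3(3+\cos\omega_k)\cos\omega_k=\frac34\dot\omega.$$
The whole sum therefore vanishes, and (18) holds whatever $\delta_4$ does.

A restricted form of the criterion does hold.

***Proposition 2:*** Assume the hypotheses above. Suppose also that, for each $i$, either $g_i$ is constant, or $g_i$ is measurable and $\delta_i$ is monotone. Then, for some constant $C$,
$$\max_i|\delta_i(t)|\le\sqrt{\log(1+t)}+C,\qquad 0\le t<t_f.$$
If $t_f<\infty$, then all $\delta_i$ are bounded and $V$ is integrable on $[0,t_f)$.

***Proof:*** See Appendix A.

***Remark 6:*** Example 1 shows that the growth bound is sharp up to the additive constant. Example 2 shows that "integrable" cannot be replaced by "bounded". Example 3 shows that the added hypothesis cannot simply be dropped.

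## VII. Conclusion

The adaptive fuzzy controller of [1] does not keep all signals bounded on its stated plant class. The intended boundedness and practical tracking are nevertheless achievable on that whole class, even with nonidentical directions, by a static decentralized feedback. An extremum principle confines each error, a chain-rule estimate bounds the Caputo derivative of each virtual control, and induction completes the proof.

## Appendix A: Proof of Proposition 2

One ordinary integration removes the fractional operator. What remains is the usual comparison of successive half-periods of $\mathcal N$, as in [3], [4].

Integrating (18) and using (14), we obtain a constant $C_0>0$ with
$$0\le\lambda\int_0^tV\le C_0(1+t)+\sum_{i=1}^n\int_{\delta_i(0)}^{\delta_i(t)}\big(\tilde g_i(s)\mathcal N(s)+1\big)\,ds. \tag{19}$$
Here $\tilde g_i=g_i$ if $g_i$ is constant. Otherwise $\tilde g_i(s)$ is the value of $g_i$ when the monotone function $\delta_i$ first equals $s$, so that $g_i\dot\delta_i=\tilde g_i(\delta_i)\dot\delta_i$. Let $\sigma$ be the common sign, and choose constants with $0<g_-\le|\tilde g_i|\le g_+$.

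Call an even integer $m>\max_i|\delta_i(0)|$ *admissible* if $\sigma\mathcal N\le0$ on $[m,m+2]$. Among large integers, every fourth one is admissible. Suppose that $\max_i|\delta_i|$ first reaches $m+2$ at time $t_m$, and consider the integrals on the right of (19) at that time.

- In each integral, the term $1$ contributes at most $2m+2$.
- The Nussbaum term contributes at most $2mg_+e^{m^2}$ over $|s|\le m$.
- Its contribution over $|s|\ge m$ is nonpositive, because this part is oriented away from the origin and $\mathcal N$ is odd. For an index attaining the maximum, it is at most $-g_-\int_{m+1}^{m+2}|\mathcal N|\le-\frac2\pi g_-e^{(m+1)^2}$.

Consequently,
$$C_0(1+t_m)\ge\frac2\pi g_-e^{(m+1)^2}-n\big(2mg_+e^{m^2}+2m+2\big).$$
There is therefore an $m_0>\max_i|\delta_i(0)|$ such that $1+t_m>e^{m^2}$ for every admissible $m\ge m_0$ for which $t_m$ exists.

Given $t<t_f$, take the least admissible $m\ge\max\{m_0,\sqrt{\log(1+t)}\}$. The level $m+2$ has not been reached by time $t$, so
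$$\max_i|\delta_i(t)|<m+2\le\sqrt{\log(1+t)}+m_0+6.$$
If $t_f<\infty$, the right side of (19) is then bounded, and so $V$ is integrable. ∎

## References

[1] B. Liang, S. Zheng, and C. K. Ahn, "Adaptive fuzzy control for fractional-order interconnected systems with unknown control directions," arXiv:2004.03085, 2020. Theorem and equation numbers refer to this version.

[2] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, vol. 3, no. 5, pp. 243–246, 1983.

[3] S. S. Ge and J. Wang, "Robust adaptive tracking for time-varying uncertain nonlinear systems with unknown control coefficients," *IEEE Trans. Autom. Control*, vol. 48, no. 8, pp. 1463–1469, 2003.

[4] W. Chen, X. Li, W. Ren, and C. Wen, "Adaptive consensus of multi-agent systems with unknown identical control directions based on a novel Nussbaum-type function," *IEEE Trans. Autom. Control*, vol. 59, no. 7, pp. 1887–1892, 2014.

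[5] H. E. Psillakis, "Further results on the use of Nussbaum gains in adaptive neural network control," *IEEE Trans. Autom. Control*, vol. 55, no. 12, pp. 2841–2846, 2010.

[6] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

[7] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," *Annu. Rev. Control*, vol. 60, art. 101024, 2025. Section numbers refer to arXiv:2310.03449.

[8] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, no. 4, pp. 1217–1226, 2014.

[9] J.-X. Zhang and G.-H. Yang, "Low-complexity tracking control of strict-feedback systems with unknown control directions," *IEEE Trans. Autom. Control*, vol. 64, no. 12, pp. 5175–5182, 2019.

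[10] J.-X. Zhang, J.-G. Song, and P. Shi, "Decentralized robust global prescribed performance control of unknown interconnected nonlinear systems," *IEEE Trans. Ind. Electron.*, 2024, doi: 10.1109/TIE.2024.3370953.

[11] X. Li, C. Wen, and Y. Zou, "Adaptive backstepping control for fractional-order nonlinear systems with external disturbance and uncertain parameters using smooth control," arXiv:2002.00162, 2020.

[12] S. G. Samko, A. A. Kilbas, and O. I. Marichev, *Fractional Integrals and Derivatives: Theory and Applications*. Gordon and Breach, 1993.

[13] Y. Luchko, "Maximum principle for the generalized time-fractional diffusion equation," *J. Math. Anal. Appl.*, vol. 351, no. 1, pp. 218–223, 2009.

[14] R. Zacher, "Boundedness of weak solutions to evolutionary partial integro-differential equations with discontinuous coefficients," *J. Math. Anal. Appl.*, vol. 348, no. 1, pp. 137–149, 2008.

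[15] N. Aguila-Camacho, M. A. Duarte-Mermoud, and J. A. Gallegos, "Lyapunov functions for fractional order systems," *Commun. Nonlinear Sci. Numer. Simul.*, vol. 19, no. 9, pp. 2951–2957, 2014.
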